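# All-to-All Encode for MDS Codes over Large Fields: Broadcast Speed and the Price of Round Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In all-to-all encode, each of $K$ processors with $p$ ports holds one coordinate of a vector $x$ and must obtain one coordinate of $xA$. We ask what this costs in the linear model when the only requirement on $A$ is that $[I\mid A]$ generate an MDS code. Over fields of size exponential in $K$, we show non-explicitly that some such matrix can be computed in $\log_{p+1}K+O(1)$ rounds with one symbol per message. This matches the cost of a single broadcast up to an additive constant, whereas the known Lagrange encoder takes at least $2\log_{p+1}K$ rounds.

Close to the minimum number of rounds, the communication cost depends sharply on $\lambda=(p+1)^T/K$, where $T$ is the number of rounds. For fixed $p$ and $\varepsilon>0$, the optimum over all MDS matrices and finite fields is $\Theta(\sqrt K)$ if $\lambda=1$, is $\Theta(\log^2K/(\lambda-1))$ if $1+K^{-1/4}\le\lambda\le 2-\varepsilon$, and is $\Theta(\log K)$ if $\lambda\ge 3+\varepsilon$.

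## I. Introduction

A decentralized storage or computing system must produce its parity symbols without a master node. Wang and Raviv [1] isolated the communication task behind this process.

**Definition 1 (All-to-all encode [1]).** A matrix $A\in\mathbb F_q^{K\times K}$ is known to $K$ processors, and processor $k$ holds $x_k\in\mathbb F_q$. An algorithm *computes* $A$ if, for every input, each processor $k$ ends with $\tilde x_k$, where
$$(\tilde x_0,\dots,\tilde x_{K-1})=(x_0,\dots,x_{K-1})\cdot A.$$

The network is synchronous and fully connected [3]. In one round a processor sends at most $p$ messages and receives at most $p$. Each symbol that it sends or outputs is a linear combination of its input and the symbols it has already received. The *scheduling* lists the messages and their sizes, and the *coding scheme* lists the coefficients. There are two costs:

- $C_1$, the number of rounds.
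- $C_2=\sum_t d_t$, where $d_t$ is the number of symbols in the largest message of round $t$.

Call $A$ an *MDS matrix* if all its square submatrices are nonsingular, or equivalently, if $[I\mid A]$ generates a $[2K,K]$ MDS code. Every input then affects every output, so $C_1,C_2\ge\log_{p+1}K$, as for a broadcast.

The results of [1] offer two ways to compute an MDS matrix. The universal prepare-and-shoot algorithm has the optimal $C_1=\lceil\log_{p+1}K\rceil$, but $C_2=\Theta(\sqrt K)$ for fixed $p$. The specific algorithm for Lagrange matrices, which are MDS when the two point sets are disjoint, achieves $C_1=C_2=2\log_{p+1}K$ at best. The faster DFT algorithm does not help, since a DFT matrix of composite order has a singular $2\times2$ submatrix.

Must a designer who is free to pick the code choose between doubling the rounds and sending $\sqrt K$ symbols? We study this question through the following quantity.

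**Definition 2.** Let $\mathsf C(K,T)$ be the least $C_2$ of an algorithm with $C_1\le T$ that computes some $K\times K$ MDS matrix over some finite field. The *slack* is $\lambda=(p+1)^T/K$.

Throughout, $D=p+1$ and $[n]=\{1,\dots,n\}$.

### Our Contributions

- We prove that some MDS matrix can be computed with $C_1=C_2\le\log_{p+1}K+O(1)$, where the constant is independent of $p$ and $K$ (Theorem 3). The algorithm, **aim-and-volley**, uses a field of exponential size. For fixed $p$ and large $K$, it also encodes a $[2K,K]$ code of distance $K-o(K)$ over every field with $q\ge K^4$ (Theorem 4).
- For fixed $p$ and $\varepsilon>0$, we determine $\mathsf C(K,T)$ in the three ranges below. The last two upper bounds come from a second family of algorithms, **launch-and-land**.

| Slack | $\mathsf C(K,T)$ | Theorems |
|---|---|---|
| $\lambda=1$ | exactly $(D^{\lceil T/2\rceil}+D^{\lfloor T/2\rfloor}-2)/p$ | 1 |
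| $1+K^{-1/4}\le\lambda\le2-\varepsilon$ | $\Theta\big(\log^2K/(\lambda-1)\big)$ | 2, 6 |
| $\lambda\ge3+\varepsilon$ | $\Theta(\log K)$ | 5 |

For example, let $K$ be a power of $p+1$. With the minimum number of rounds, no MDS matrix is cheaper than prepare-and-shoot. One extra round lowers the optimum from $\Theta(\sqrt K)$ to $O(\log^2K)$, and two lower it to $O(\log K)$.

The lower bounds hold for every MDS matrix over every field. The algorithms are probabilistic existence results with large constants, and we do not claim that their codes are Reed–Solomon codes.

**Remark 1 (Decentralized encoding).** Suppose $K$ sources must deliver parity symbols to $R\le K$ separate sinks, as in [2]. The sources can run aim-and-volley and forward $R$ of its outputs. Over a large field this encodes a systematic $[K+R,K]$ MDS code with $C_1=C_2\le\log_{p+1}K+O(1)$, which is again optimal up to the additive constant.

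## II. Related Works

Decentralized encoding of systematic codes appears in Jeong *et al.* [4]. The extended version [2] of [1] treats Cauchy-like matrices and systematic Reed–Solomon codes through Vandermonde transforms. For specific matrices, both [1] and [2] give only the broadcast lower bound.

Valiant [5] observed that a linear circuit for an MDS matrix is a *superconcentrator*: any $r$ inputs are joined to any $r$ outputs by $r$ disjoint paths. The converse holds over exponentially large fields; see Drucker and Li [6], and the algebraic method of Koetter and Médard [7]. Lemma 2 below is this known converse in the present model.

Bounded-degree superconcentrators of depth $O(\log K)$ are classical [8], and superconcentration on two consecutive butterflies is studied in [9]. Much is also known about size at a given depth when degrees are unbounded [6], [10], [12]. Here both fan-in and fan-out take time, and we need the depth of a *single* butterfly up to an additive constant. We are not aware of an earlier construction with this property.

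We borrow three ideas. Handling each range of set sizes by its own partial superconcentrator goes back to [10]. Our random graphs are standard concentrators, expanders and dispersers [11], [12]. Finally, Theorem 2 uses the Kővári–Sós–Turán counting argument [13], in the way that rigidity proofs use it to find an untouched minor [14].

## III. Lower Bounds

Represent a $T$-round scheduling by a graph with vertices $(k,t)$ for $0\le t\le T$. A *memory edge* joins $(k,t-1)$ to $(k,t)$. A message from $k$ to $k'$ in round $t$ is an edge from $(k,t-1)$ to $(k',t)$. A *route* from $i$ to $j$ is a path from $(i,0)$ to $(j,T)$. It is *sole* if there is no other route from $i$ to $j$.

In this section we add empty rounds and empty messages, possibly from a processor to itself, so that there are exactly $T$ rounds and every port is used. There are then $KD^T=\lambda K^2$ routes. A route through a given message of round $t$ consists of one of $D^{t-1}$ *prefixes*, the message, and one of $D^{T-t}$ *suffixes*.

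**Lemma 1.** *Suppose an algorithm computes an MDS matrix $A$. Then every ordered pair of processors has a route. If a message of round $t$ has $r$ prefixes and $r$ suffixes all of whose $r^2$ combinations are sole, then $d_t\ge r$.*

*Proof.* The first claim holds because $A$ has no zero entry.

The $r$ prefixes start at distinct processors, since two with a common start would give two routes with the same endpoints. Likewise, the suffixes end at distinct processors. Call these two sets $I$ and $J$. Every route from $I$ to $J$ uses the given message. Hence, when the inputs outside $I$ are zero, the outputs in $J$ are linear functions of its symbols. Thus $r=\operatorname{rank}A_{I,J}\le d_t$. ∎

**Theorem 1.** *If $K=D^T$, then every MDS matrix has the same optimal $C_2$ among $T$-round algorithms, namely*
$$\mathsf C(K,T)=\frac{D^{\lceil T/2\rceil}+D^{\lfloor T/2\rfloor}-2}{p}.$$

*Proof.* There are $K^2$ routes and every pair has one, so all routes are sole. By Lemma 1, $d_t\ge\min\{D^{t-1},D^{T-t}\}$. Summing over $t$ gives the lower bound.

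Prepare-and-shoot computes any matrix in two phases of $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$ rounds, and a phase of $h$ rounds costs $(D^h-1)/p$ [1, Lemmas 3 and 4]. ∎

For slack bounded away from two, a constant fraction of the routes are still sole. This forces large messages in a constant fraction of the rounds.

**Theorem 2.** *Fix $p$ and $0<\varepsilon<1$. If $\lambda=1+\delta$ with $K^{-1/4}\le\delta\le1-\varepsilon$, then $\mathsf C(K,T)=\Omega(\delta^{-1}\log^2K)$.*

*Proof.* Let $K$ be large. At most $\delta K^2$ pairs have more than one route. A uniformly random route is therefore sole with probability
$$\rho\ge\frac{1-\delta}{1+\delta}\ge\max\{1-2\delta,\ \varepsilon/2\}.$$
Let $Z$ indicate that the route is sole. Let $\chi_t$ indicate that it uses a message, rather than a memory edge, in round $t$. The $\chi_t$ are independent, with mean $p/D\ge1/2$.

Call round $t$ *good* if $\mathbb E[Z\chi_t]\ge\rho/4$. In any other round, $\operatorname{Cov}(Z,\chi_t)\le-\rho/4$. Bessel's inequality gives
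$$\sum_t\frac{\operatorname{Cov}(Z,\chi_t)^2}{\operatorname{Var}\chi_t}\le\mathbb E Z^2=\rho,$$
and $\operatorname{Var}\chi_t\le1/4$. So at most $4/\rho\le8/\varepsilon$ rounds are not good. It follows that $T/3-O(1)$ good rounds have both $a=D^{t-1}$ and $b=D^{T-t}$ at least $K^{1/3}$.

Fix such a round. We have
$$\Pr[Z=0\mid\chi_t=1]\le\mu:=\min\{4\delta,\ 1-\varepsilon/8\}.$$
Hence, for some message of this round, at most $\mu ab$ of the prefix–suffix combinations are not sole. Put
$$r=\left\lfloor\frac{\varepsilon\ln K}{1600\,\delta}\right\rfloor\le K^{1/4}\ln K,$$
and choose a uniformly random set of $r$ prefixes. Say that a suffix *survives* if it forms a sole route with each of them. A suffix that belongs to $y$ non-sole combinations survives with probability
$$\binom{a-y}{r}\Big/\binom ar\ \ge\ \max\Big\{0,\,1-\frac y{a-r}\Big\}^r.$$
The right side is convex and nonincreasing in $y$. Since $r=o(a)$, the number $\mu'=\mu a/(a-r)$ is at most $\min\{5\delta,1-\varepsilon/16\}$. By Jensen's inequality, the expected number of survivors is at least
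$$b(1-\mu')^r\ge b\exp\Big(-\frac{r\mu'}{1-\mu'}\Big)\ge b\exp\Big(-\frac{80\delta r}{\varepsilon}\Big)\ge K^{1/3-1/20}\ge r.$$
Lemma 1 gives $d_t\ge r$, and so $C_2\ge(T/3-O(1))\,r$. ∎

**Remark 2.** Both theorems apply to Cauchy matrices and to Lagrange matrices on disjoint point sets. They thus give lower bounds for specific algorithms with few rounds, a task raised in [1, Remark 2].

## IV. Aim and Volley: MDS Encoding at the Speed of Broadcast

### A. From Routes to Matrices

We place input and output *terminals* on the processors, one of each per processor unless stated otherwise. A *linkage* from a set $I$ of input terminals to a set $J$ of output terminals is a family of routes with two properties. The routes start at distinct terminals of $I$ and end at distinct terminals of $J$. Each message is used by at most as many routes as its size.

A scheduling is an *$(a,b)$-linker* if, whenever $|I|=|J|\le b$, there is a linkage from $I$ to $J$ with at least $|I|-a$ routes.

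**Lemma 2 (cf. [6], [7]).** *A $T$-round $(0,\infty)$-linker on $K$ processors computes some MDS matrix over every field with $q\ge4^KK(T+1)$.*

*Proof.* Treat the coding coefficients as indeterminates. The entries of the computed matrix are polynomials of degree at most $T+1$.

Given $|I|=|J|$, forwarding symbols along a linkage and setting all other coefficients to zero makes $A_{I,J}$ a permutation matrix. So every minor is a nonzero polynomial. There are fewer than $4^K$ minors. Their product has degree less than $q$, and hence is nonzero at some point. ∎

Suppose all messages have size $d$. Call a message *safe* if it is reachable from at most $d$ input terminals, or reaches at most $d$ output terminals.

**Lemma 3.** *If such a scheduling is not an $(a,b)$-linker, then there are terminal sets $I,J$ and a set $S$ of unsafe messages such that $S$ meets every route from $I$ to $J$, and*
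$$d|S|<b,\qquad |I|,|J|>a+d|S|.$$

*Proof.* Let $I_0,J_0$, both of size $r\le b$, witness the failure. Join a source to $I_0$, and $J_0$ to a sink, by unit edges. Give capacity $d$ to unsafe messages, and infinite capacity to safe messages and memory edges.

An integral flow cannot put more than $d$ units on a safe message, so it is a linkage. Hence some cut has capacity less than $r-a$. Let $S$ be its messages, and let $I\subseteq I_0$ and $J\subseteq J_0$ be the terminals whose unit edges are not cut. Then
$$(r-|I|)+(r-|J|)+d|S|<r-a,$$
which gives the claim. ∎

**Lemma 4 (cf. [11]).** *Let $m\le N$ and $\Delta\ge3$, and suppose $60(N/m)(2r/m)^{\Delta-2}\le1$. There are maps $f_1,\dots,f_\Delta:[N]\to[m]$, with fibers of size at most $\lceil N/m\rceil$, such that $|\bigcup_\ell f_\ell(X)|\ge|X|$ whenever $|X|\le r$.*

*Proof.* Compose a fixed map with such fibers with $\Delta$ independent random permutations of $[N]$. For $|X|=|Y|=x$, all the maps send $X$ into $Y$ with probability at most $(2x/m)^{\Delta x}$. The failure probability is at most
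$$\sum_{1\le x\le r}\Big[\frac{eN}x\cdot\frac{em}x\Big(\frac{2x}m\Big)^{\Delta}\Big]^x\le\sum_{x\ge1}\Big(\frac{4e^2}{60}\Big)^x<1.\qquad∎$$

We also use three elementary facts.

1. *Delivery.* If each processor is the sender of at most $\Delta$ messages and the receiver of at most $\Delta$, then $\lceil\Delta/p\rceil$ rounds deliver them all. This is König's edge-coloring theorem.
2. *Gossip.* Any $g$ processors obtain routes between all their pairs in $\lceil\log_Dg\rceil$ rounds. In round $t$, member $k$ sends to members $k+jD^{t-1}\bmod g$ for $j\in[p]$.
3. *Union.* An $(a,b)$-linker and a $(b,c)$-linker with the same terminals and disjoint messages together form an $(a,c)$-linker. Use the second, and then use the first on the remaining terminals.

### B. The Algorithm

The algorithm has two parts that run in parallel. The *volley* links all but about $K^{1/10}$ of the terminals, and the *aim* links the rest. In this subsection every message has one symbol, and all implied constants are absolute.

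**Lemma 5.** *For $1\le a\le m$, there is an $(a,m/4)$-linker on $m$ processors with at most $100+600\log_D(m/a)$ rounds.*

*Proof.* There is a $50$-regular directed multigraph $E_m$ on $[m]$ in which every set $X$ has at least $\min\{2|X|,0.9m\}$ out-neighbors. To see this, take the union of $50$ random permutations. For $x\ge1$ put $z=\min\{2x/m,0.9\}$. There are at most $(2e/z)^x$ sets of size $x$, and at most $(e/z)^{2x}$ sets of size at most $zm$. A given set of the first kind is mapped into a given set of the second kind with probability at most $z^{50x}$. The failure probability is thus at most $\sum_{x\ge1}(2e^3\cdot0.9^{47})^x<1$.

Let $u=1+\lfloor\log_{50}p\rfloor$, so that $D\le50^u\le50p$. A *step* sends a message along each edge of the power $E_m^u$, which takes at most $50$ rounds. Perform
$$h=\lceil u^{-1}\log_2(m/a)\rceil\le1+6\log_D(m/a)$$
steps, followed by $h$ steps with the edges reversed.

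Suppose this is not an $(a,m/4)$-linker. Take $I,J,S$ from Lemma 3, with $s=|S|<m/4$. Let $R_i$ be the set of processors reachable from $I$ after $i$ steps while avoiding $S$. Then $|R_0|>a+s$ and
$$|R_i|\ge\min\{2^u|R_{i-1}|,\,0.9m\}-s.$$
By induction, $|R_i|\ge\min\{2^{ui}a+s,\,0.65m\}$, and so $|R_h|\ge0.65m$. Symmetrically, at least $0.65m$ processors reach $J$ in the last $h$ steps while avoiding $S$. The two sets meet, a contradiction. ∎

The constant $600$ is too large for direct use. We apply Lemma 5 only to narrow ranges of set sizes, and let gossip do most of the work.

**Lemma 6.** *Let each of $n$ processors hold at most five terminals of each kind. There is an $(n^{1/10},\infty)$-linker with at most $0.95\log_Dn+O(1)$ rounds.*

*Proof.* We may assume that there are exactly $N=5n$ terminals of each kind. We may also assume that $n$ is large, since otherwise a direct message for each pair of terminals suffices. Set
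$$L=24000,\qquad n'=\lfloor n/L\rfloor,\qquad a_L=n'/4,\qquad a_i=n^{i/L}\ \ (L/10\le i<L).$$
By the union fact, it suffices to build an $(a_L,\infty)$-linker, and an $(a_{i-1},a_i)$-linker for each $L/10<i\le L$.

For the first, take a constant $v$ with $2^va_L\ge N$. Send a direct message from input terminal $x$ to output terminal $y$ whenever $x$ and $y$ have a common out-neighbor in $E_N^v$. This takes $O(1)$ rounds. Any two sets larger than $a_L$ are joined by such a message, since each has at least $0.9N$ out-neighbors. A maximal matching between two sets of equal size therefore leaves at most $a_L$ terminals of each unmatched.

For each $i$, use a separate team of $n'$ processors. Arrange it, ignoring leftovers, in an array with
$$m_i=\min\{\lfloor n^{(i+1)/L}\rfloor,\ n'\}$$
rows and $\lfloor n'/m_i\rfloor$ columns. Note that $a_i\le m_i/4$ and $m_i/a_{i-1}\le n^{2/L}$.

Lemma 4 applies to $N$, $m_i$ and $r=a_i$ with a constant $\Delta$. For $i<L$ this is because $a_i/m_i=O(n^{-1/L})$. For $i=L$ it is because $N/m_L=O(1)$ and $2a_L/m_L=1/2$. The team proceeds as follows.

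1. Each input terminal $x$ sends a message to one processor in each of the rows $f_1(x),\dots,f_\Delta(x)$.
2. Each row gossips.
3. Each column runs the same $(a_{i-1},m_i/4)$-linker from Lemma 5.
4. Each output terminal $y$ receives a message from one processor in each of the rows $f_1(y),\dots,f_\Delta(y)$.

Spread the messages of steps 1 and 4 evenly over each row. Every processor then handles $O(1)$ of them, so these steps take $O(1)$ rounds for all teams together. Step 2 takes at most $0.9\log_Dn+1$ rounds, and step 3 takes at most $0.05\log_Dn+100$.

Now let $|I|=|J|\le a_i$. By Hall's theorem, step 1 matches $I$ to distinct rows, and step 4 matches $J$ to distinct rows. Viewed as a scheduling on the set of rows, step 3 links all but at most $a_{i-1}$ of the former rows to the latter.

Consider one of these routes, from row $\alpha$ to row $\beta$. Let $z$ be the column from which the matched message of step 4 leaves row $\beta$. Use the gossip in row $\alpha$ to reach column $z$, and then follow the route in that column. Each row's gossip serves at most one route, so the resulting routes share no message. ∎

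Now give each of the $K$ processors two terminals of each kind; the second terminals are needed only for Theorem 4. Take two disjoint sets of $n=\lfloor K/2\rfloor$ processors. As before, we may assume that $K$ is large.

**Volley:** Assign the terminals to the first set, at most five of each kind per processor. Connect each terminal to its assigned processor by one message, and run Lemma 6 on that set.

**Aim:** Arrange part of the second set in an $m\times m$ array, where $m=\lfloor\sqrt n\rfloor$. Apply Lemma 4 with $N=2K$, $r=n^{1/10}$ and $\Delta=4$, which is possible because $(N/m)(r/m)^2=O(K^{-3/10})$. Input terminal $x$ sends a message to each row $f_\ell(x)$. The rows gossip, and then the columns gossip. Output terminal $y$ receives a message from each column $f_\ell(y)$. The first and last messages are again spread evenly.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For all $K>p\ge1$, there is a $T\le\log_{p+1}K+c_0$ such that some MDS matrix can be computed with $C_1=C_2=T$ over every field with $q\ge4^KK(T+1)$.*

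*Proof.* The volley is an $(n^{1/10},\infty)$-linker with at most $0.95\log_DK+O(1)$ rounds. The aim takes $2\lceil\log_Dm\rceil+O(1)\le\log_DK+O(1)$ rounds. Apart from $O(1)$ rounds at each end, the two parts use disjoint processors and run simultaneously.

The aim is a $(0,n^{1/10})$-linker. Indeed, if $|I|=|J|\le n^{1/10}$, Hall's theorem matches $I$ to distinct rows and $J$ to distinct columns. Pair these rows and columns arbitrarily, and route each pair through its intersection. Each gossip then serves at most one route.

The union of the two parts is a $(0,\infty)$-linker. Delete any empty rounds and apply Lemma 2. ∎

### C. Smaller Fields

Over fields of polynomial size, the same scheduling comes close to the Singleton bound $K+1$.

**Theorem 4.** *Let $T$ be as in Theorem 3, let $\nu=K(pT+3)$, and let $q\ge K\nu^2$. Aim-and-volley computes a matrix $A$ over $\mathbb F_q$ such that $[I\mid A]$ generates a code of distance at least $K+1-\theta$, where $\theta=\lceil K\log_q(6pT+18)\rceil$.*

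*In particular, for fixed $p$, large $K$ and $q\ge K^4$, the distance is at least $K-O(K\log\log K/\log K)$.*

*Proof.* Each input terminal of processor $k$ holds a random multiple of $x_k$. Each message symbol and each output is a random combination of the input-terminal symbols and received symbols available to its processor. All coefficients are independent and uniform. There are at most $\nu$ symbols in total.

Fix an input $x$ of weight $w\ge1$. Call a symbol *cancelled* if it is zero although one of the quantities it combines is nonzero. Exposing the coefficients in time order shows that any $s$ given symbols are all cancelled with probability at most $q^{-s}$.

Suppose $(x,xA)$ has weight at most $K-\theta$. Then $xA$ has at least $w+\theta$ zeros. Put $s=w+\min\{w,\theta\}$, and note that $s\le K$ in this case. The support of $x$ holds $2w\ge s$ input terminals. Link $s$ of them to $s$ distinct processors with output zero. This gives $s$ disjoint chains of symbols, and the first zero on each chain is cancelled.

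Counting inputs up to scaling, some input of weight $w$ fails with probability at most
$$\binom Kwq^{w-1}\binom\nu sq^{-s}.$$
For $w\le\theta$ this is at most $(K\nu^2/q)^w/q\le1/q$. For $w>\theta$ it is at most $2^K(e\nu/K)^Kq^{-\theta-1}\le1/q$. The sum over $w$ is at most $K/q<1$. ∎

## V. Launch and Land: Algorithms for Small Slack

The constant $c_0$ is large, so we now turn to small slack. In this section $p$ is fixed, $K$ is sufficiently large, and implied constants may depend on $p$ and $\varepsilon$.

Both algorithms have a *launch* phase of $h$ rounds, a *flight* phase of $T'=T-2h$ rounds, and a *landing* phase of $h$ rounds. Put $G=D^h$ and $n=\lceil K/G\rceil$. In both algorithms $G^2\le K$, so the processors can be divided into $n$ *units* of size $G$ or $G-1$. Fewer than $G$ units have size $G-1$, and we call these *short*.

All messages have a common size $d\ge G$. Hence $C_2\le dT$, and every launch or landing message is safe. By Lemma 2, it suffices to construct a $(0,\infty)$-linker.

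### A. Slack Above Three

We give each pair of units three routes, through independently ordered networks. The idea is that an early obstruction to all three affects few inputs, while a late one affects few outputs.

Let $\lambda\ge3+\varepsilon$, where without loss of generality $\varepsilon\le1$. By decreasing $T$ we may assume $\lambda<4D$. Choose a constant $h$ such that $G\ge4D$ and $(3+\varepsilon)\ell>G$, where $\ell=\lfloor(G-2)/3\rfloor$. Then
$$D^{T'}\le n\le\ell D^{T'}.\tag{1}$$

Choose $3\ell+1$ disjoint *lanes*, each containing one processor of every unit. One is the *volley lane*. The others are indexed by $(u,v)$ with $u\in[3]$ and $0\le v<\ell$. Choose independent uniform bijections $\sigma_1,\sigma_2,\sigma_3$ from the units to $\mathbb Z_n$. In lane $(u,v)$, the processor of unit $i$ has *position* $\sigma_u(i)$.

**Launch phase:** Each unit gossips.

**Flight phase:** The volley lane runs Lemma 6, which fits in $T'$ rounds. In flight round $t$ of every other lane, position $k$ sends to positions $k+D^{t-1},\dots,k+pD^{t-1}$.

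**Landing phase:** Form a new partition into *output units*. Output unit $j$ takes the processor at position $\sigma_u(j)-vD^{T'}$ from each lane $(u,v)$. It also takes the members of unit $j$ that lie outside these lanes. Each output unit gossips.

**Theorem 5.** *For fixed $p$ and $\varepsilon>0$, if $\lambda\ge3+\varepsilon$ then $\mathsf C(K,T)=\Theta(\log K)$.*

*Proof.* The lower bound is the broadcast bound. For the upper bound, take $d=20G$.

By (1), for all $i,j,u$ we can write
$$\sigma_u(j)-\sigma_u(i)\equiv vD^{T'}+y\pmod n,\qquad 0\le v<\ell,\quad0\le y<D^{T'}.$$
This gives a route of *type* $u$ from unit $i$ to output unit $j$, through lane $(u,v)$.

Name the flight messages by lane, round, position and port, so that the names do not depend on the $\sigma_u$. Let $\xi$ be a message of type $u$ in flight round $t$. There are fixed sets $P(\xi),P'(\xi)\subseteq\mathbb Z_n$, of sizes at most $D^t$ and $D^{T'-t}$ respectively, such that a route from $i$ to $j$ can use $\xi$ only if $\sigma_u(i)\in P(\xi)$ and $\sigma_u(j)\in P'(\xi)$.

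Consider a triple $(\xi_1,\xi_2,\xi_3)$ with one message of each type. Call it *early* if its flight rounds sum to at most $3T'/2$, and *late* otherwise. An early triple *blocks* unit $i$ if $\sigma_u(i)\in P(\xi_u)$ for all $u$. A late triple blocks output unit $j$ if $\sigma_u(j)\in P'(\xi_u)$ for all $u$. In either case, the product of the three set sizes is at most $n^{3/2}$.

Fix a set of $s$ flight messages, where $1\le s\le n^{1/10}$, and put $x=20s\le n/2$. By a union bound over the units and the triples that block them, its triples block $x$ distinct units with probability at most
$$n^xs^{3x}\Big(\frac{n^{3/2}}{(n/2)^3}\Big)^x\le(8n^{-1/5})^{20s}.$$
The same bound holds for output units. There are at most $n^2$ flight messages, and $2\sum_{s\ge1}n^{2s}(8n^{-1/5})^{20s}<1$. We can therefore fix the $\sigma_u$ so that no such set blocks $20s$ units or $20s$ output units.

Suppose the scheduling is not a $(0,\infty)$-linker. Take $I,J,S$ from Lemma 3, with $s=|S|$. Then $I$ meets more than $20s$ units, and $J$ meets more than $20s$ output units.

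If $s\le n^{1/10}$, choose among them a unit $i$ and an output unit $j$ that no triple from $S$ blocks. All three routes from $i$ to $j$ meet $S$. This produces a triple that blocks $i$ or $j$, a contradiction.

If $s>n^{1/10}$, the volley lane contains at least $19s$ message-disjoint routes from these units to these output units. One of them avoids $S$, and the two gossips extend it to a route from $I$ to $J$. This is again a contradiction. ∎

### B. Generalization to Slack Near One

Here we can afford only one guaranteed route per pair. Almost all processors are used to provide it, and a small randomly connected reserve supplies the other routes.

Let $\delta=\min\{\lambda-1,1\}\ge K^{-1/4}$. Decrease $T$ to the least value with $D^T\ge(1+\delta)K$. Put $Q=D^2$ and $c=\lceil10\log_2K\rceil$. Let $G=D^h$ be the least power of $D$ that is at least $8Q(c+1)/\delta$, and let $F=G-Q(c+1)$. Then
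$$G=O(\delta^{-1}\log K)\le K^{1/4+o(1)},\qquad F\ge(1-\delta/8)G.$$

Deal the units cyclically into $F$ *classes*, short units first. Each class has $m-1$ or $m$ units, where $m=\lceil n/F\rceil$, and at most two of them are short. Since $\delta K/G^2\to\infty$,
$$K^{1/2-o(1)}\le m\le(1+\delta/4)K/G^2+2\le D^{T'}.\tag{2}$$

**Launch phase:** Each short unit gossips. We give $F$ of its processors the labels $1,\dots,F$.

Now consider the $m'\ge m-3$ full units of one class. Divide their processors into $m'G/Q$ *cliques* of size $Q$, which gossip for two rounds. By (2), Lemma 4 applies with $N=m'G/Q$, with $m'$ in place of $m$, and with $\Delta=Q\ge4$ and $r=10QG$. It yields maps $f_1,\dots,f_Q$ from the cliques to $[m']$, whose fibers have size exactly $G/Q$.

The *cell* $(\ell,y)$ consists of the $\ell$-th member of each clique in $f_\ell^{-1}(y)$. Each cell gossips for the remaining $h-2$ rounds.

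Partition $[F]$ into sets $\Lambda_1,\dots,\Lambda_Q$ of size $G/Q-c-1$. In cell $(\ell,y)$, declare $c$ processors *reserved* and one *spare*, and label the others bijectively by $\Lambda_\ell$.

For $a,b\in[F]$, the *block* $B_{ab}$ consists of the processors of class $a$ with label $b$. Its size is the number of units in class $a$. If this is $m-1$, add a spare processor from anywhere. There are enough spares, since the total number of cells lies between $QK/(2G)$ and $QK/G$, and so exceeds $F^2$.

The blocks are now disjoint and have size $m$. For every $b$, each input of class $a$ reaches a member of $B_{ab}$ during the launch.

**Flight phase:** Each block gossips, which is possible by (2).

Number the $R$ reserved processors $0,\dots,R-1$ uniformly at random. In flight round $t$, each sends to those whose numbers differ from its own only in the $t$-th least significant base-$D$ digit.

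A *group of order* $\tau\le T'$ is an interval $[yD^\tau,(y+1)D^\tau)$ contained in $[0,R)$, where $y$ is an integer. There are $g_\tau=\lfloor R/D^\tau\rfloor$ such groups. Any member of a group reaches any other using only messages inside the group.

**Landing phase:** Let $\pi$ be a permutation of the processors that maps each $B_{ab}$ onto $B_{ba}$ and fixes all others. For each launch message $k\to k'$ in round $t$, send $\pi(k')\to\pi(k)$ in round $T+1-t$.

The output at $\pi(k)$ inherits the class, clique and cells of the input at $k$. Thus an output of class $b$ is reached from a member of $B_{ab}$ for every $a$. It is also reached from every reserved processor of its cells.

**Lemma 7.** *The numbering can be chosen so that the following holds for every integer $1\le s\le K/G$. There is an order $\tau$ with $g_\tau\ge12s$ such that the reserved processors of any $x=\max\{10QG,s\}$ cells meet more than $2g_\tau/3$ groups of order $\tau$.*

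*Proof.* The bounds on the number of cells give $g_0=R\ge12s$ and $g_{T'}\le cQG$. Let $\tau\le T'$ be the largest order with $g_\tau\ge12s$. Then
$$g_\tau\le\max\{cQG,\ 12Ds\}\le cx/10.$$

Suppose the claim fails for some $x$ cells. Their $cx$ reserved processors then lie in the union of at most $2g_\tau/3$ groups and the fewer than $D^\tau$ leftover numbers. This union has density at most $2/3+1/12=3/4$ in $[0,R)$. A union bound over the cells and the groups bounds the failure probability by
$$K^x\,2^{g_\tau}(3/4)^{cx}\le2^{cx/5}(3/4)^{cx}\le2^{-cx/5}\le K^{-2}.$$
Summing over $s$ completes the proof. ∎

**Theorem 6.** *For fixed $p$, if $\lambda\ge1+K^{-1/4}$ then*
$$\mathsf C(K,T)=O\Big(\frac{\log^2K}{\min\{\lambda-1,\,1\}}\Big).$$

*Proof.* Use the numbering of Lemma 7 and messages of size $d=(10Q^2+2)G$. Then $C_2\le dT=O(\delta^{-1}\log^2K)$.

Suppose the scheduling is not a $(0,\infty)$-linker. By Lemma 3, some set $S$ of $s$ flight messages separates sets $I,J$ with $|I|,|J|>ds$. In particular, $s\le K/G$.

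An input of class $a$ has a route to any output of class $b$ whose flight messages all lie in $B_{ab}$. If $I$ met more than $s$ classes, one of these routes to a fixed output in $J$ would avoid $S$. So $I$ meets at most $s$ classes, which also shows that $s\ge1$.

At most $2Gs$ members of $I$ therefore lie in short units, and the others meet at least $10QGs$ cliques. Each cell meets $G/Q$ cliques, so $I$ reaches at least $s$ cells. By Lemma 4, applied class by class to $10QG$ of these cliques, $I$ also reaches at least $10QG$ cells. Symmetrically, $J$ is reached from at least $\max\{10QG,s\}$ cells.

By Lemma 7, more than $g_\tau/3>s$ groups of order $\tau$ contain both a processor reached from $I$ in the launch and a processor that reaches $J$ in the landing. These groups are disjoint, so one of them contains no message of $S$. It provides a route from $I$ to $J$ that avoids $S$, a contradiction. ∎

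**Remark 3.** With one port, a round-optimal algorithm always has $1\le\lambda<2$. Its optimal cost is $\Theta(\sqrt K)$ for $K=2^T$, but only $\Theta(\log^2K)$ for $K=3\cdot2^{T-2}$.

## VI. Discussion and Future Work

Two ranges of slack remain open. For $2-o(1)\le\lambda\le3+o(1)$, we know only that $\mathsf C(K,T)$ lies between $\Omega(\log K)$ and $O(\log^2K)$. We have also not determined it for $1<\lambda<1+K^{-1/4}$. It would be useful to make aim-and-volley explicit, and to decide whether an MDS code over a field of polynomial size, such as a systematic Reed–Solomon code, can be encoded with $C_1=C_2=(1+o(1))\log_{p+1}K$.
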